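# Evolution with Recombination in the Optimal Number of Generations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kanade (2011) added recombination to Valiant's model of evolution and simulated $T$ steps of a parallel correlational statistical query (CSQ) algorithm in $O(T\log^2(n/\epsilon))$ generations. His simulation uses a specially initialized population and a tolerance that varies with the representations. We determine the cost of such a simulation up to an additive constant per step. An algorithm with $p$ processors can be simulated with a fixed tolerance in $T\lceil\log_2 p\rceil+3$ generations, and in less than twice as many from an arbitrary starting population. Conversely, for all polynomially bounded $T$ and $p$, some class learnable by such an algorithm needs $T(\log_2 p-O(1))$ generations. We also obtain tight bounds for conjunctions and halfspaces, and an exponential separation from Valiant's asexual model.**

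***Keywords*—evolvability; recombination; statistical queries; lower bounds**

## I. Introduction

Valiant [1] proposed treating Darwinian evolution as a form of learning in which the only feedback is the survival of variants. Feldman [2] showed that the classes evolvable with polynomial resources are exactly those learnable from correlational statistical queries. This characterization does not say how many generations evolution takes.

Fisher [3] and Muller [4] argued that sex saves generations, because improvements found in different individuals can be combined. Kanade [5] gave this argument a computational form. He proved that a class learnable in $T$ parallel CSQ steps is evolvable with recombination in $O(T\log^2(n/\epsilon))$ generations, provided the starting population may be chosen. He asked whether a fixed tolerance would suffice, and whether a lower bound separates his model from Valiant's.

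We answer both questions and find the optimal form of the reduction. Logarithms are to base 2.

**Theorem 1.** *Let $C$ be parallel CSQ learnable in $T$ steps with $p\ge2$ processors. Then a polynomially bounded evolutionary algorithm with recombination and fixed tolerance evolves $C$ within $T\lceil\log p\rceil+3$ generations from an initialized population, and within $2T\lceil\log p\rceil+5$ generations from every starting population.*

**Theorem 2.** *Let $T(n)$ and $p(n)\to\infty$ be polynomially bounded and efficiently computable. There are a class and a distribution that are parallel CSQ learnable in $T$ steps with $p$ processors, for which every polynomially bounded evolutionary algorithm needs $T(\log p-O(1))$ generations. This holds for $\epsilon=1/5$, even with initialization and variable tolerance. Without recombination, $\Omega(Tp)$ generations are needed.*

The constants in Theorem 2 depend only on the polynomial that bounds the resources. We also settle the two applications considered in [5].

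1) For conjunctions, under a worst-case fixed distribution and with constant $\epsilon\le1/2$, the optimal number of generations is $\log n-\log\log n\pm O(1)$. Valiant's model needs $\Omega(n/\log n)$.
2) For homogeneous halfspaces, under a radially symmetric distribution and with $\epsilon=1/n$, the optimal number is $\log n\pm O(1)$. Valiant's model needs $\Omega(n)$.

These figures allow initialization. Without it, both optima are $\Theta(\log n)$.

*Related Work:* The closest work is Kanade's [5] (see also [6]). His Proposition 1 simulates queries that return one sign bit in $T(\log p+2)+1$ generations, with initialization and variable tolerance. The second logarithm in his theorem comes from reducing general queries to these. Asking polynomially many threshold queries at once is an evident way to save that logarithm. It multiplies $p$ by a polynomial, however, and leaves both assumptions in place.

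In the asexual model, Feldman removed initialization [2] and variable tolerance [7]. His re-initialization lowers performance gradually over polynomially many generations, which would erase the speed-up here. Snir and Yohay [8] simulate parallel CSQ algorithms in a different model, with horizontal gene transfer, in which conjunctions take a constant number of generations. Our lower bound rules this out for two-parent recombination. Brandenberger, Doron-Arad and Mossel [9] prove bounds on pool size and query complexity in another model of genetic search.

*Our Contributions:* We keep Kanade's binary tree for combining answers and change how the answers are obtained. The simulation runs on top of whatever performance the population already has, so it never has to return to performance zero. It first measures that performance. It then guesses a block of answers and checks the whole block in one generation. A bottleneck before each parallel step keeps different simulated histories from interfering, and differences in fertility restart an inconsistent population at once. The lower bound shows that the cost of combining answers must be paid again at every step.

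Several ingredients are borrowed. Giving a test variant much more weight than a fallback variant is Feldman's idea [2]. Finding a correlated function by answering every query with zero comes from [10], [2]. Randomly shifted rounding is a standard device (e.g. [11]). The lower bound uses the Fourier argument for statistical queries [12], [13], and hides information behind parities in the spirit of [14]. Its counting step is related to informational speed limits on evolution [15].

Sections II and III define the models. Section IV gives the reduction and Section V the lower bound. Section VI contains the applications, and Section VII lists open questions.

## II. Evolution Model

We use the model of [5]. Let $D$ be a distribution on an instance space $X$ with size parameter $n$, and let $f:X\to\{-1,1\}$ be a target from a class $C$. A representation $r\in R$ is a string describing a randomized boolean function. We identify this function with its expectation $r:X\to[-1,1]$. Different strings may describe the same function. Put
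$$\mathrm{Perf}(r)=\mathbb E_{x\sim D}[f(x)r(x)].$$
We assume throughout that $\epsilon\le1/2$.

### A. Recombinator

**Definition 1** (Recombinator). *A recombinator is a randomized Turing machine that maps $r_1,r_2\in R$ and $\epsilon$ to a possibly empty list $\mathrm{Desc}(r_1,r_2,\epsilon)$ of members of $R$. Repetitions are allowed.*

### B. Selection

Selection uses an oracle $\widehat{\mathrm{Perf}}$ that returns performance with an arbitrary additive error of at most $\eta$. It also uses a tolerance $t=t(r_1,r_2,\epsilon)$, which must lie between two polynomially related inverse polynomials. The tolerance is *fixed* if it does not depend on $r_1,r_2$. An entry $r$ of the list is *feasible* if
$$\widehat{\mathrm{Perf}}(r)\ge\min\{\widehat{\mathrm{Perf}}(r_1),\widehat{\mathrm{Perf}}(r_2)\}-t.$$

**Definition 2** (Evolutionary Step). *A population is a multiset of $m$ representations. Step $g$ builds $P_g$ from $P_{g-1}$ by repeating the following attempt until there are $m$ children. Draw $r_1,r_2$ uniformly and independently from $P_{g-1}$ and run the recombinator. If some entry is feasible, add a uniformly chosen feasible entry to $P_g$.*

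An evolutionary algorithm specifies $R$, the recombinator, $t$, $\eta$ and $m$. It is *$N$-bounded* if each of the following is at most $N$: the size $m$, the inverse accuracy $1/\eta$, the running time and list length of the recombinator, and the number of attempts in a step. A run that needs more attempts is stopped. This last bound makes explicit the convention of [5] that a step takes polynomial time. *Polynomially bounded* means that $N=\mathrm{poly}(n,1/\epsilon)$.

**Definition 3** (Evolvability). *An algorithm evolves $C$ from $P_0$ within $g$ generations if, for every $f\in C$ and every admissible oracle, with probability at least $1-\epsilon$ one of $P_0,\dots,P_g$ has a member of performance at least $1-\epsilon$.*

With *initialization*, the algorithm chooses $P_0$ independently of $f$. Without it, $P_0$ is any multiset of $m$ members of $R$.

Define the *slack* of an entry $r$ to be
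$$\mathrm{Perf}(r)-\min\{\mathrm{Perf}(r_1),\mathrm{Perf}(r_2)\}+t.$$
If the slack is at least $2\eta$, then $r$ is *surely feasible*, that is, feasible for every oracle. If it is less than $-2\eta$, then $r$ is *surely infeasible*.

## III. Statistical Query Learning Models

A correlational statistical query [12], [10] is an efficiently evaluatable function $\phi:X\to[-1,1]$. A valid answer is any number within $\tau$ of $\mathrm{Perf}(\phi)$.

### A. Parallel Correlational Statistical Query Learning

The processors in [5] can broadcast after every step, so we may regard them as one machine that asks its queries in batches.

**Definition 4** (Parallel CSQ Learning). *$C$ is $(\tau,T)$-parallel CSQ learnable with $p$ processors if there is a polynomial-time algorithm that asks $T$ batches of $p$ queries and, for all $f\in C$ and all valid answers, outputs $h$ with $\mathrm{Perf}(h)\ge1-\epsilon$. Each batch is determined by the earlier answers. The quantities $T$, $p$ and $1/\tau$ are polynomially bounded.*

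We need to count the bits in an answer. Let $K\ge2$ be a polynomially bounded power of two. A *$K$-ary query* consists of $\phi$ and thresholds $-1\le\theta_1\le\dots\le\theta_{K-1}\le1$. With $\theta_0=-\infty$ and $\theta_K=\infty$, an answer $a\in\{0,\dots,K-1\}$ is valid if
$$\theta_a-\tau\le\mathrm{Perf}(\phi)\le\theta_{a+1}+\tau.$$
Definition 4 applies to these queries as well. An ordinary query of tolerance $\tau$ reduces to one $K$-ary query of tolerance $\tau/2$, where $2/\tau\le K<4/\tau$. Divide $[-1,1]$ into $K$ equal cells and return the midpoint of the reported cell.

## IV. Reduction to Evolution

Along with Theorem 1, we prove a trade-off between generations and resources. Write $\log^+x=\max\{0,\log x\}$.

**Theorem 3.** *Let $C$ be $(\tau,T)$-parallel learnable with $p$ processors and $K$-ary queries. For every $N$ above some polynomial in $n$ and $1/\epsilon$, an $N$-bounded algorithm with fixed tolerance evolves $C$ within*
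$$T\left(\log^+\frac{p\log K}{\log N}+O(1)\right)$$
*generations with initialization, and within twice as many without.*

Both theorems follow from the next statement.

**Proposition 1.** *Let $\mathcal A$ be a learner as in Theorem 3. For an integer $1\le k\le p$, put*
$$\ell=\lceil\log(p/k)\rceil,\qquad G=T(\ell+1)+3.$$
*Let $Q$ be the least power of two that is at least $c_0\max\{n,1/\epsilon,1/\tau,pT,K^k\}$, where $c_0\ge2^{10}$ is a sufficiently large absolute constant. Fix any tolerance $t\le Q^{-8}$ with $1/t$ an integer.*

*Then some evolutionary algorithm evolves $C$ within $G$ generations with initialization, and within $2G-1$ generations from every population. Its resources are polynomial in $Q$, $1/t$ and the running time of $\mathcal A$. Moreover, every member of the successful generation has performance at least $1-\epsilon$.*

*Proof of Theorems 1 and 3:* For Theorem 1, pass to $K$-ary queries and take $k=2$, so that $\ell+1=\lceil\log p\rceil$.

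For Theorem 3, take $t=Q^{-8}$. The resources are then at most $(ZK^k)^c$, for some $Z=\mathrm{poly}(n,1/\epsilon)$ and an absolute constant $c$. For $N\ge(ZK)^{2c}$, choose $k=\min\{p,\lfloor\log N/(2c\log K)\rfloor\}$. ∎

The simulation proceeds as follows.

1) One generation produces many individuals of noticeably positive performance. The next estimates that performance.
2) Each parallel step starts from a small number of *founders*. In one generation, their children obtain answers to blocks of $k$ queries.
3) In $\ell$ further generations, descendants of the same founder combine their blocks.
4) After $T$ parallel steps, one generation produces the hypothesis.

**Parameters.** Set
$$m=Q^{14},\quad M=Q^{17},\quad \mu=Q^{-45},\quad \alpha=\Delta=Q^{-5},\quad \xi=Q^{-7},\quad \eta=t\xi/4,$$
and let $V=\{1/Q+i\xi:0\le i<1/\xi\}$. Note that $2^\ell\le Q/512$ and $2G\le Q$. Since $t\ge2\eta$, an entry that performs at least as well as one of its parents is surely feasible.

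By clocking $\mathcal A$ and clipping values, we may assume that it produces well-formed queries and a hypothesis on every sequence of answers. Let $H$ be a set of polynomial-length descriptions of efficiently evaluatable functions $X\to[-1,1]$. We require that $H$ contain $0$ and all these queries and hypotheses, and that it be closed under negation.

Run $\mathcal A$ once, answering each query with a cell that contains $0$. Let $\Psi$ consist of the query functions of this run, their negations, and its hypothesis. Then $|\Psi|\le2pT+1$, and
$$\max_{\psi\in\Psi}\mathrm{Perf}(\psi)\ge1/Q.\tag{1}$$
Indeed, either some query has $|\mathrm{Perf}(\phi)|>\tau$, or all the answers were valid and the hypothesis has performance at least $1/2$.

From now on, pad every batch with dummy queries to length $k2^\ell$.

**Representations.** Every individual has a *name* in $\{0,1\}^Q$ and a *stage*. It is *licensed* if its name starts with $\log(1/\alpha)$ zeros. There are $G$ stages, in the order
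$$\mathsf{start},\ (0,\ell),\ (1,0),\dots,(1,\ell),\ \dots,\ (T,0),\dots,(T,\ell),\ \mathsf{end}.$$
The class $R$ consists of individuals of three kinds.

- A *scout* has stage $\mathsf{start}$. It holds some $h\in H$ and computes $h$.
- A *worker* has a stage $(j,d)$. It holds $h\in H$ and $v\in V$, and computes
$$b=\Bigl(1-\frac{t}{v+2\xi}\Bigr)h.$$
If $j\ge1$, it also holds a *clan* in $\{0,1\}^Q$, a transcript $z$ of answers to the first $j-1$ batches, and a block number $i\in[2^{\ell-d}]$. Finally, it holds answers to the $i$th block of $k2^d$ queries in the batch that $\mathcal A$ asks after $z$.
- An *idle* individual has any stage other than $\mathsf{start}$. It computes $\beta h+\beta'\phi$, where $h,\phi\in H$, $\beta,\beta'\ge0$ and $\beta+\beta'\le1$. The coefficients are rationals, with a polynomial bound on their length that accommodates the rules below.

The *components* of an individual are $0$, $h$ and, if present, $\phi$. Its function is a convex combination of its components.

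A worker of stage $(j,\ell)$ holds answers to $j$ whole batches, which form its *history*. If it is licensed, it is a *founder*. A worker is *sound* if $|\mathrm{Perf}(b)-v|\le4\xi$ and all the answers it holds are valid.

For a worker with function $b$ and estimate $v$, and for $\phi\in H$ and $|y|\le2$, define the *decoy*
$$\mathrm{Dec}(\phi,y)=(1-\lambda)b+\frac{\lambda v}{4}\phi,\qquad \lambda=\frac{t}{v(1-y/4)}.$$
Here $t/2\le\lambda\le2tQ\le1$, so an idle individual can compute this function.

**Regular rules.** Four kinds of ordered pair are *eligible*. In each case, all listed entries have the stage following that of the parents.

1) *Calibration.* The pair is $(r,r)$, where $r$ is a scout holding $h$. Draw $v$ uniformly from $V$. List the worker $(h,v)$, one idle individual computing $h$, and $M$ idle individuals computing $(1-t/(v-2\xi))h$.

2) *Measurement.* The pair is $(r,r)$, where $r$ is a founder of stage $(j-1,\ell)$ and $j\le T$. Consider the batch that $\mathcal A$ asks after the history of $r$. Draw uniformly and independently a block number $i\in[2^\ell]$, a shift $\sigma\in\{sQ^{-4}:0\le s<Q^3\}$, and a guessed answer for each of the $k$ queries of block $i$.

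   List one worker that holds $i$ and the guesses. It inherits $h$ and $v$ from $r$, its clan is the name of $r$, and its transcript is the history of $r$. In addition, for each query $(\phi,\theta)$ of the block, with guess $a$, list:
   - $M$ idle copies of $\mathrm{Dec}(\phi,\theta_{a+1}+\sigma)$, if $a<K-1$;
   - $M$ idle copies of $\mathrm{Dec}(-\phi,-\theta_a-\sigma)$, if $a>0$.

3) *Merging.* The parents are workers of the same stage $(j,d)$, with $d<\ell$. They have the same clan, and their block numbers are $2i-1$ and $2i$. List one worker with block number $i$ and the concatenated answers. It takes $h$, $v$, the clan and the transcript from $r_1$.

4) *Output.* The pair is $(r,r)$, where $r$ is a founder of stage $(T,\ell)$. List one idle individual computing the function of $r$, and $M$ computing the hypothesis that $\mathcal A$ outputs on the history of $r$.

Every regular list has an entry computing the same function as $r_1$, so it always yields a child.

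**Restart rule.** List one scout for each member of $\Psi$ and one for each component of $r_1$. There are at most $Q$ entries. By (1) and convexity, the best has performance at least $\max\{1/Q,\mathrm{Perf}(r_1)\}$, so it is surely feasible. Call a scout *strong* if its performance is at least $1/Q$. A restart therefore always yields a child, and that child is strong with probability at least $1/Q$.

**The recombinator.** It first chooses a *mode*. If the parents have different stages, the mode is restart. Otherwise the mode is regular with probability $\mu$, restart with probability $\mu^2$, and empty with the remaining probability. It outputs the empty list if the mode is empty, or if the mode is regular and the pair is not eligible. In the other cases it applies the relevant rule, giving all entries the same freshly drawn uniform name.

**Probabilistic conventions.** Call an event *rare* if it has probability $O(Q^{-3})$ conditional on the preceding generations, with an absolute implied constant.

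Whether an attempt yields a child depends only on its pair and its mode. We may therefore draw all pairs and modes of a step first, and then expose the other random choices one child at a time. The $m$ productive attempts have independent, identically distributed pairs and modes. Conditioned on all of them being regular, their pairs are independent and uniform among the eligible pairs.

The oracle may be adaptive, so the children need not be independent. We use the following form of the Chernoff bound, which follows by stochastic domination. Suppose that each of $m$ indicators has conditional expectation in $[q_-,q_+]$ given the past, and that $q_-m\ge Q^3$. Then, except with probability $2e^{-Q/8}$, their sum lies in
$$[\,e^{-1/Q}q_-m,\ e^{1/Q}q_+m\,].\tag{2}$$
A union of $m$ such exceptions is rare.

A population is *synchronized* if all its members have the same stage. It is *fresh* if it consists of scouts with distinct names, at least $m/(2Q)$ of which are strong.

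**Claim 1.** *Apart from a rare event, a step from any population $P$ has the following properties.*

1) *It takes at most $mQ/\mu^2$ attempts. The children have distinct names, and at most $2\alpha m$ are licensed.*
2) *If $P$ is synchronized and has an eligible pair, all children come from regular rules. Otherwise all come from restarts.*
3) *If all children come from restarts, the new population is fresh.*

*Proof:* Each attempt is productive with probability at least $\mu^2$. Hence some child needs more than $Q/\mu^2$ attempts with probability at most $me^{-Q}$. The names are independent and uniform. They collide with probability at most $m^22^{-Q}$, and (2) bounds the number that are licensed.

If $P$ is not synchronized, an attempt is a restart with probability at least $m^{-2}$, and is regular with probability at most $\mu$. If $P$ is synchronized and has an eligible pair, an attempt is regular and productive with probability at least $\mu m^{-2}$, and is a restart with probability $\mu^2$. In either case a given child has the wrong origin with probability at most $\mu m^2$. The union bound gives $\mu m^3=Q^{-3}$. If there is no eligible pair, only restarts are productive.

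The last assertion follows from (2) with $q_-=1/Q$. ∎

**Claim 2.** *Let $P_0$ be arbitrary. If the conclusions of Claim 1 hold in the first $G$ steps, then one of $P_1,\dots,P_G$ is fresh.*

*Proof:* A population that is unsynchronized, or synchronized at stage $\mathsf{end}$, is followed by a fresh one. Any other population is followed either by a fresh one or by one synchronized at the next stage. The stage can advance at most $G-1$ times. ∎

Call a population *$j$-ready* if it is synchronized at stage $(j,\ell)$, its names are distinct, all its workers are sound, and it has between $1$ and $2\alpha m$ founders.

An *accident* occurs when a list has $M$ surely feasible entries, and yet its single worker is selected. In the output rule, the single entry computing the parent's function plays the role of the worker. A child results from an accident with probability at most $1/M$. Since $m/M=Q^{-3}$, it is rare for a step to contain any accident.

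**Claim 3.** *Apart from a rare event, a fresh population is followed by a $0$-ready one.*

*Proof:* By Claim 1 and the distinctness of names, every child comes from calibration of a uniformly chosen scout. Let this scout hold $h$, and put $\rho=\mathrm{Perf}(h)$. For $y=v\pm2\xi\in(0,2)$, the entry $(1-t/y)h$ has slack $t(y-\rho)/y$. It is thus surely feasible if $\rho\le y-\xi$, and surely infeasible if $\rho\ge y+\xi$.

If $\rho\ge v+3\xi$, the worker is surely infeasible. If $\rho\le v-3\xi$, the $M$ repeated entries are surely feasible. Barring an accident, every selected worker therefore has $|\rho-v|<3\xi$. Also $|\mathrm{Perf}(b)-\rho|\le tQ\le\xi$, so the worker is sound.

If $|\rho-v|\le\xi$, the worker is surely feasible and the $M$ repeated entries are surely infeasible. The worker is then selected with probability $1/2$. Every strong scout has such a value $v\in V$. Hence each child is a founder with conditional probability at least
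$$\frac1{2Q}\cdot\xi\cdot\alpha\cdot\frac12=\frac{Q}{4m}.$$
The probability that there is no founder is at most $e^{-Q/4}$. Claim 1 gives the remaining conditions. ∎

The calibrated estimate turns decoys into threshold tests. When both parents equal a sound worker, the slack of $\mathrm{Dec}(\phi,y)$ is
$$\lambda\Bigl[(v-\mathrm{Perf}(b))+\frac v4(\mathrm{Perf}(\phi)-y)\Bigr].$$
We have $|v-\mathrm{Perf}(b)|\le4\xi$, $v\Delta/4\ge6\xi$ and $\lambda\ge t/2$. Therefore
$$\mathrm{Dec}(\phi,y)\ \text{is}\ \begin{cases}\text{surely feasible}&\text{if }\mathrm{Perf}(\phi)\ge y+\Delta,\\ \text{surely infeasible}&\text{if }\mathrm{Perf}(\phi)\le y-\Delta.\end{cases}\tag{3}$$

Now fix $1\le j\le T$ and a $(j-1)$-ready population with $F$ founders. A *type* at level $d$ is a pair $(c,i)$, where $c$ is the name of one of these founders and $i\in[2^{\ell-d}]$. A later population is *$d$-balanced* if:

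- it is synchronized at stage $(j,d)$;
- every worker is sound, and its clan is the name of a founder whose function, estimate and history it inherits;
- every type occurs as the clan and block number of some worker, and the numbers of workers of any two types differ by a factor of at most $e^{\kappa_d}$, where $\kappa_d=(6\cdot2^d-2)/Q$.

**Claim 4.** *Apart from a rare event, the $(j-1)$-ready population is followed by a $0$-balanced one.*

*Proof:* By Claim 1, every child comes from measurement at a uniformly chosen founder.

Suppose a guess $a$ is invalid. Then $\mathrm{Perf}(\phi)>\theta_{a+1}+\tau$ or $\mathrm{Perf}(\phi)<\theta_a-\tau$. Since $\sigma\ge0$ and $\sigma+\Delta\le\tau$, the corresponding $M$ decoys are surely feasible by (3). Barring an accident, all selected workers are therefore sound.

Next fix a founder and a block. Call $\sigma$ *clean* if $|\mathrm{Perf}(\phi)-\theta_a-\sigma|\ge\Delta$ for every query of the block and each of its finite thresholds. Consecutive shifts are more than $2\Delta$ apart. So at most $kK\le K^k$ of the $Q^3$ shifts are not clean.

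For a clean shift, (3) decides the feasibility of every decoy. The decoys of a query are all infeasible exactly when
$$\theta_a+\sigma<\mathrm{Perf}(\phi)<\theta_{a+1}+\sigma,$$
and this holds for exactly one $a$. Thus, for exactly one of the $K^k$ guess vectors, the worker is selected with certainty. For any other, it is selected with probability at most $1/M$.

Whatever the oracle does, the probability of obtaining a worker consequently differs from $K^{-k}$ by at most
$$K^kQ^{-3}+M^{-1}\le K^{-k}/(2Q).$$
A child is therefore a worker of any given type with conditional probability in $[e^{-1/Q}q,e^{1/Q}q]$, where $q=1/(F2^\ell K^k)$. Since $F\le2\alpha m$,
$$qm\ge\frac{Q^5}{2\cdot2^\ell K^k}\ge2Q^3.$$
There are at most $m$ types. Applying (2) to each shows that their counts are positive and within a factor $e^{4/Q}=e^{\kappa_0}$ of one another. ∎

**Claim 5.** *Apart from a rare event in each step, a $(j-1)$-ready population becomes $j$-ready after $\ell+1$ steps.*

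*Proof:* Claim 4 handles the first step. Suppose the population is $d$-balanced with $d<\ell$, and let $n_{c,i}$ be its type counts. By Claim 1, all children come from merging. The two parents share a clan and hence a transcript. Their answers therefore concern the same batch, and the child is sound.

The child has type $(c,i)$ with probability proportional to $n_{c,2i-1}n_{c,2i}$. These probabilities are within a factor $e^{2\kappa_d}\le2$ of one another. Each is therefore at least $1/(2F2^\ell)\ge Q^3/m$. By (2), the new counts are positive and within a factor
$$e^{2\kappa_d+2/Q}=e^{\kappa_{d+1}}$$
of one another. By induction, we reach an $\ell$-balanced population.

It remains to find a founder in it. If $\ell\ge1$, every child of the last step is a worker, and is licensed with probability $\alpha$. If $\ell=0$, a licensed name, a clean shift and the right guess together produce a founder. This has probability at least $\alpha K^{-k}/2$. In both cases the conditional probability is at least $Q^{-6}$, so it is rare to have no founder. Claim 1 gives the remaining conditions. ∎

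*Proof of Proposition 1:* By Claims 3 and 5, a fresh population becomes $T$-ready in $1+T(\ell+1)$ steps. Every founder then holds a valid complete history, so its hypothesis $h^*$ has performance at least $1-\epsilon$.

The next step uses the output rule. If $\mathrm{Perf}(h^*)\ge\mathrm{Perf}(b)$, the $M$ copies of $h^*$ are surely feasible, and one is selected unless there is an accident. Otherwise every entry performs at least as well as $h^*$. So, $G-1$ steps after a fresh population, every member has performance at least $1-\epsilon$.

From an arbitrary population, Claim 2 gives a total of at most $2G-1$ steps. With initialization, take $m$ idle individuals of stage $\mathsf{end}$ that compute $0$. Then $P_1$ is fresh and the total is $G$.

We have excluded a constant number of rare events in each of at most $2G\le Q$ steps. Their total probability is $O(Q^{-2})$, which is at most $\epsilon$ when $c_0$ is large enough. The resource bounds follow from the parameters and Claim 1. ∎

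*Remark 1:* The least performance in the population falls by at most $t+2\eta\le2t$ in a step. If we use accuracy $\epsilon/2$ and also require $t\le\epsilon/(4W)$, the whole population keeps performance at least $1-\epsilon$ for $W$ further generations. Here $W$ may be any prescribed polynomial.

*Remark 2:* The construction depends on $D$ only through $\mathcal A$. A learner for a family of distributions gives one evolutionary algorithm for that family.

*Remark 3:* As written, $R$ depends on $\epsilon$ (cf. Remark 4 of [5]). To avoid this, take the union over $\epsilon$, allow $h$ to be a description of any length, and record $\epsilon$ in the stage. Let any parent with the wrong record cause a restart. The proof is unchanged, since descriptions inherited from $P_0$ are only copied and evaluated. The running time is then also polynomial in their length.

## V. Lower Bound

Call an algorithm *asexual* if the list in every attempt is contained in a list, of length at most $N$, that is determined by the first parent and the recombinator's coins.

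We first count the representations that a few generations can reach. A representation *appears* in step $g$ if it belongs to $P_{g-1}$ or is listed during that step. Fix a random tape $\omega_{g,a}$ for the recombinator in each step $g$ and attempt $a\le N$. We assume $N\ge2$.

**Claim 6.** *For an $N$-bounded algorithm, a population $P$, and integers $g,d\ge1$, there is a set $U_d(P,g)$ that is independent of the target and the oracle and has the following property. If $P_{g-1}=P$, it contains everything appearing in steps $g,\dots,g+d-1$. Its size is at most $N^{4\cdot2^d-3}$, and at most $N^{3d+1}$ for an asexual algorithm.*

*Proof:* Put $U_0=P$. Obtain $U_{d+1}$ by adding to $U_d$ all entries produced from two members of $U_d$ with any of the tapes $\omega_{g+d,a}$. Then
$$|U_{d+1}|\le|U_d|+N^2|U_d|^2\le N^3|U_d|^2.$$
In the asexual case, $|U_{d+1}|\le N^3|U_d|$. Both bounds follow by induction from $|U_0|\le N$. ∎

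For a target described by $TB$ bits, this count alone gives only about $\log(TB)$ generations. To obtain about $T\log B$, we must prevent work on different batches from overlapping.

**Theorem 4.** *Let $T,p\ge1$, let $K\ge2$ be a power of two, and put $B=p\log K$. There are a class $C$ and a distribution $D$ with the following properties.*

1) *$C$ is learnable exactly in $T$ steps with $p$ processors and tolerance $1/(3TpK)$, using either ordinary or $K$-ary queries.*
2) *Let $N\ge\max\{2,T\}$, and suppose that $L=\lfloor\log(B/\log N)\rfloor-3$ is positive. For every $N$-bounded algorithm with initialization, there are a target and an admissible oracle for which, with probability at least $1-N^{-3}$, all members of $P_0,\dots,P_{TL}$ have performance at most $3/4$.*
3) *For asexual algorithms, the same holds with $L=\lfloor B/(12\log N)\rfloor$.*

Theorem 2 follows by taking $K\in[n,2n)$, since then $B/\log N=\Omega(p)$ for polynomial $N$. Theorem 4 also shows that the initialized bound of Theorem 3 is optimal up to $O(T)$, throughout its range of $N$.

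*Proof:* An instance is a tuple $(j,i,u,x)$ with $0\le j\le T$, $i\in[p]$, $0\le u<K$ and $x\in\{0,1\}^B$. We call $j$ its *layer*. Under $D$, layer $T$ has mass $1/2$ and each other layer has mass $1/(2T)$. The other coordinates are independent and uniform.

A target is given by keys $w_1,\dots,w_T\in\{0,1\}^B$, and we put $w_0=0$. Read $w_j$ also as $p$ digits $w_{j,i}\in\{0,\dots,K-1\}$. With $\chi_a(x)=(-1)^{a\cdot x}$, define
$$f_w(j,i,u,x)=\begin{cases}\chi_{w_j}(x)&\text{if }j=T\text{ or }u<w_{j+1,i},\\-\chi_{w_j}(x)&\text{otherwise.}\end{cases}$$

*The learner.* Suppose $w_j$ is known, where $j<T$. Processor $i$ queries the function that equals $\chi_{w_j}(x)$ on instances beginning with $(j,i)$ and is zero elsewhere. Its performance is
$$\frac1{2Tp}\Bigl(\frac{2w_{j+1,i}}K-1\Bigr).$$
The $K$ possible values are spaced $1/(TpK)$ apart. An ordinary query therefore determines $w_{j+1,i}$, and so does a $K$-ary query with thresholds at the midpoints. This proves the first assertion.

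*The oracle.* For a representation $r$, define
$$c_j(r,a)=\mathbb E_{i,u}\bigl|\mathbb E_x[r(j,i,u,x)\chi_a(x)]\bigr|.$$
By Jensen's inequality and Parseval's identity, $\sum_ac_j(r,a)^2\le1$. Hence the set $S_j(r)=\{a:c_j(r,a)>1/N\}$ has at most $N^2$ elements. Say that $r$ *opens* layer $j$ if $j=0$ or $w_j\in S_j(r)$.

Performance is a sum of contributions from the layers. An unopened layer contributes at most $1/N$ times its mass in absolute value. Our oracle returns the sum of the contributions of the opened layers. Its error is at most $1/N\le\eta$, so it is admissible. A representation that does not open layer $T$ has performance at most $1/2+1/(2N)\le3/4$.

*Opening times.* Choose the keys independently and uniformly. Fix $P_0$ and all the randomness of the evolutionary process, including that used to choose parents and feasible entries. Let $g_j$ be the first step in which a representation opening layer $j$ appears, or $\infty$ if there is none. Thus $g_0=1$. For $1\le j\le T$, let $E_j$ be the event
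$$g_j\le TL\quad\text{and}\quad g_j<g_{j-1}+L.$$
If no $E_j$ occurs, induction gives $g_j\ge jL+1$ for all $j$. In that case no member of $P_0,\dots,P_{TL}$ opens layer $T$. It remains to bound $\Pr[E_j]$.

Fix all keys except $w_j$. Consider a *reference run* with the same randomness, whose oracle additionally omits layers $j-1$ and $j$ from every answer. These are the only layers that depend on $w_j$. So the reference populations $P'_0,P'_1,\dots$ do not depend on $w_j$, and neither does the set
$$\mathcal S=\bigcup_{g=1}^{TL}\ \bigcup_{r\in U_L(P'_{g-1},\,g)}S_j(r).$$
If the reference run is stopped, omit the populations it does not reach.

Suppose $E_j$ occurs, and let $g=\min\{g_{j-1},g_j\}\le TL$. Nothing that appears before step $g$ opens layer $j-1$ or $j$. The two runs therefore receive identical answers before that step, and $P_{g-1}=P'_{g-1}$. Moreover, $g\le g_j\le g+L-1$. By Claim 6, the representation that opens layer $j$ in step $g_j$ lies in $U_L(P'_{g-1},g)$. Hence $w_j\in\mathcal S$.

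Write $u_L$ for the size bound in Claim 6. We have shown that
$$\sum_{j=1}^T\Pr[E_j]\le T^2L\,N^2u_L\,2^{-B}\le N^{L+4}u_L2^{-B}.$$
In general, $u_L=N^{4\cdot2^L-3}$ and $2^B\ge N^{8\cdot2^L}$, so the sum is at most $N^{L+1-4\cdot2^L}\le N^{-6}$. In the asexual case, $u_L=N^{3L+1}$ and $2^B\ge N^{12L}$, so it is at most $N^{5-8L}\le N^{-3}$.

These bounds hold for every choice of the fixed randomness. Averaging yields a single target with the stated property. ∎

## VI. Applications

The lower bounds in this section need only Claim 6. Suppose a random target is such that every fixed $r$ has performance at least $1-\epsilon$ with probability at most $2^{-I}$. By a union bound over $U_g(P_0,1)$, success with probability $1/2$ within $g$ generations requires
$$g\ge\log\frac{I-1}{\log N}-2,\qquad\text{and, if asexual,}\qquad g\ge\frac{I-1}{3\log N}-\frac13.\tag{4}$$
Claim 6 uses nothing about how entries are selected. The second bound therefore also applies to Valiant's original model, with mutation neighborhoods of size at most $N$.

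### A. Evolving Conjunctions

**Corollary 1.** *Under every fixed distribution, conjunctions over $\{0,1\}^n$ are evolvable with initialization within $\log n-\log\log n+O(1)$ generations, and within twice as many without. For every constant $\epsilon\le1/2$, there is a distribution under which $\log n-\log\log n-O(1)$ generations are necessary, and $\Omega(n/\log n)$ are necessary in Valiant's model.*

As in [2], [5], the algorithm takes advice about the distribution.

*Proof:* We use the standard elimination algorithm [12]. Put $\tau=\epsilon/(10n)$. For a literal $y$, let $s_y=\Pr[y\text{ is false}]$ and $q_y=\Pr[y\text{ is false and }f=1]$. The advice is a number $\tilde s_y\in[0,1]$ within $\tau$ of $s_y$.

The indicator that $y$ is false has performance $2q_y-s_y$. Query it with the single threshold $-\tilde s_y+3\tau$, and keep $y$ if the answer is $0$. Every literal of the target has $q_y=0$ and is kept. Every kept literal has $q_y\le5\tau/2$. The conjunction of the kept literals thus has error at most $5n\tau$, and performance at least $1-\epsilon$. Apply Proposition 1 with $T=1$, $p=2n$, $K=2$ and $k=\lfloor\log n\rfloor$.

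For the lower bound, let $D$ be uniform on the $n$ strings with exactly one zero. A uniformly random monotone conjunction labels these strings independently and uniformly. By Hoeffding's inequality, a fixed $r$ has performance at least $1/2$ with probability at most $e^{-n/8}$. Apply (4) with $I=n/8$. ∎

### B. Evolving Halfspaces

**Corollary 2.** *Under a radially symmetric distribution on $\mathbb R^n\setminus\{0\}$, homogeneous halfspaces are evolvable with initialization within $\lceil\log n\rceil+3$ generations, and within twice as many without. For $\epsilon=1/n$, at least $\log n-O(1)$ generations are necessary, and $\Omega(n)$ are necessary in Valiant's model.*

*Proof:* We use the fact, also exploited in [16], that two such halfspaces disagree with probability $\gamma/\pi$, where $\gamma$ is the angle between their normals. If the target has unit normal $w$, then
$$\mathrm{Perf}(\mathrm{sign}(x_i))=\frac2\pi\arcsin w_i.$$
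Ask these $n$ queries in one step, with tolerance $\epsilon/(2\sqrt n)$. From the answers $a_i$, set $\tilde w_i=\sin(\pi a_i/2)$. Then $\|\tilde w-w\|\le\pi\epsilon/4$, and this distance remains at most $\epsilon$ after sufficiently fine rounding. The angle between $\tilde w$ and $w$ is at most $\arcsin\epsilon\le\pi\epsilon/2$, so the resulting halfspace has performance at least $1-\epsilon$. Apply Theorem 1.

For the lower bound, choose $w$ uniformly and let $\epsilon\le1/4$. Since $\mathbb E|f-r|=1-\mathrm{Perf}(r)$, two targets for which $r$ has performance at least $1-\epsilon$ disagree with probability at most $\epsilon$. All such targets therefore lie in one spherical cap of angular radius $\pi\epsilon$. This cap has measure at most $\sin^{n-1}(\pi\epsilon)\le(\pi\epsilon)^{n-1}$. For $\epsilon=1/n$, apply (4) with $I=(n-1)\log(n/\pi)$. ∎

## VII. Discussion and Future Work

Theorems 3 and 4 have a simple interpretation. With resources $N$, selection can supply an individual with about $\log N$ new bits in a generation, and recombination can double the number of bits it holds. A batch of answers containing $B$ bits thus costs about $\log(B/\log N)$ generations. In the worst case, different batches cannot share this cost.

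Our recombinator is as artificial as those in earlier general reductions. It uses the population size, and its polynomial bounds have large exponents, which we have not tried to reduce. The lower bounds apply to every recombinator within the resource bounds, including natural ones.

Two questions remain. Without initialization, our upper and lower bounds differ by a factor of two, because a corrupted population may complete a useless simulation before it restarts. We do not know whether this loss is necessary. We also use randomness in the recombinator to set fertility rates, and we have not determined whether a deterministic recombinator can achieve the same bounds.

## References

[1] L. G. Valiant, "Evolvability," *Journal of the ACM*, vol. 56, no. 1, 2009.

[2] V. Feldman, "Evolvability from learning algorithms," in *Proceedings of STOC*, 2008, pp. 619–628.

[3] R. A. Fisher, *The Genetical Theory of Natural Selection*. Clarendon Press, 1930.

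[4] H. J. Muller, "Some genetic aspects of sex," *The American Naturalist*, vol. 66, no. 703, pp. 118–138, 1932.

[5] V. Kanade, "Evolution with recombination," in *Proceedings of FOCS*, 2011.

[6] V. Kanade, "Computational questions in evolution," Ph.D. dissertation, Harvard University, 2012.

[7] V. Feldman, "Robustness of evolvability," in *Conference on Learning Theory*, 2009.

[8] S. Snir and B. Yohay, "Prokaryotic evolutionary mechanisms accelerate learning," *Discrete Applied Mathematics*, 2019.

[9] A. Brandenberger, I. Doron-Arad, and E. Mossel, "Genetic algorithms with optimization guided operators," arXiv:2606.12279, 2026.

[10] N. H. Bshouty and V. Feldman, "On using extended statistical queries to avoid membership queries," *Journal of Machine Learning Research*, vol. 2, pp. 359–395, 2002.

[11] M. Saks and S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," *Journal of Computer and System Sciences*, vol. 58, no. 2, pp. 376–403, 1999.

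[12] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *Journal of the ACM*, vol. 45, no. 6, pp. 983–1006, 1998.

[13] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," in *Proceedings of STOC*, 1994, pp. 253–262.

[14] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM Journal on Computing*, vol. 40, no. 3, pp. 793–826, 2011.

[15] R. P. Worden, "A speed limit for evolution," *Journal of Theoretical Biology*, vol. 176, pp. 137–152, 1995.

[16] V. Kanade, L. G. Valiant, and J. W. Vaughan, "Evolution with drifting targets," in *Conference on Learning Theory*, 2010.
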